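# A Short Derivation of the Most Efficient Homogeneous Volatility Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Saichev, Sornette and Filimonov that identifies the most efficient unbiased homogeneous estimators of volatility and variance from open-high-low-close prices. The proof consists of one cancellation and the expansion of one square. It treats all powers of the volatility together and needs no moment assumption. It also gives the exact excess variance of every competing estimator, and hence uniqueness. The explicit formulas for the Wiener process with drift are recovered without the diffusion equation.

## 1. Introduction

Price records usually summarize each time interval by its open, high, low and close (OHLC) values. A volatility estimator built from these values is called homogeneous if it rescales correctly when the log-price increments are rescaled. Saichev, Sornette and Filimonov (SSF) (2009, Theorems 3.1 and 3.2) found the unbiased homogeneous estimators of least variance, for any price model whose OHLC density is known up to scale.

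Here we derive their theorem from a single observation. There is a homogeneous statistic $w$ such that *multiplying a homogeneous estimator by $w$ leaves its expectation unchanged*. The excess variance of an unbiased estimator is then its mean square distance from $w/\mathrm E[w]$.

Two earlier routes to the theorem are known to us. SSF parametrize the unbiased estimators by a normalized free function and write the variance as a quotient of integrals. They then apply the Schwarz inequality to two auxiliary functions and check a case of equality. Saichev, Sornette, Filimonov and Corsi (2014) extend the result to bridges and to all powers of the volatility. Saichev and Sornette (2011) use the Schwarz argument again for estimators involving the times of the extremes.

The second route is Pitman's (1939) theory of scale estimation. It is presented in Lehmann and Casella (1998, Section 3.3) and applied to OHLC data by Bollerslev, Li and Li (2024). One conditions on a maximal invariant and minimizes the conditional quadratic risk. The minimizer is the statistic $w$, which is generally biased, so a second optimization, over constant multiples, is needed to reach the unbiased problem.

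The proof below dispenses with the quotient, the auxiliary functions and the equality case of the first route, and with both optimizations of the second. The earlier proofs are already short, so the saving is modest, and no new principle is claimed. Certifying an optimal estimator by its covariances goes back to Lehmann and Scheffé (1950) and Stein (1950). Orthogonality arguments are standard for Pitman estimators (Kagan, Linnik and Rao, 1973), and expanding a square is also the usual way to prove the Schwarz inequality.

Section 2 fixes the model and the notation. Section 3 states and proves the theorem. Section 4 evaluates the estimators for the Wiener process with drift, and Section 5 concludes. The Appendix derives the density needed in Section 4. Neither Section 4 nor the Appendix is used in the proof of the main theorem.

## 2. Homogeneous estimators: model and definitions

### 2.1. Canonical estimators and their diagrams

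Let $H,L,C$ be the high, low and close of the log-price over the observation interval, measured from the open. In the model of SSF,
$$
(H,L,C)=\sigma\sigma_0\,Z,\qquad Z=(\bar H,\bar L,\bar C).
$$
Here $\sigma>0$ is the unknown volatility. The constant $\sigma_0>0$ and the probability density function (pdf) $Q$ of $Z$ are known once a parameter $\gamma$, typically a normalized drift, is specified. We fix an arbitrary value of $\gamma$ and omit it from the notation.

Write $Z=RU$, where $R=|Z|$ and $U$ lies on the unit sphere.

**Definition 2.1.** Let $\lambda>0$. A *homogeneous estimator of order $\lambda$* is a statistic $h_\lambda(H,L,C)/\sigma_0^\lambda$, where $h_\lambda$ is a real Borel function with $h_\lambda(tx)=t^\lambda h_\lambda(x)$ for $t>0$. It equals $\sigma^\lambda\hat e$, where
$$
\hat e=R^\lambda\psi(U) \tag{2.1}
$$
and $\psi$ is the restriction of $h_\lambda$ to the sphere. Following SSF, we call $\hat e$ the *canonical estimator* and $\psi$ its *diagram*. The estimator is *unbiased* if $\mathrm E[\hat e]=1$. An unbiased estimator is *most efficient* if no other unbiased homogeneous estimator of the same order has smaller variance.

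Volatility estimators have order $1$, and variance estimators have order $2$.

### 2.2. Radial moments

For a unit vector $u$ and $n\ge0$, put
$$
g_n(u)=\int_0^\infty\rho^{n+2}Q(\rho u)\,d\rho .
$$
Let $d\omega$ be surface measure on the sphere, and use the convention $0\cdot\infty=0$. Integration in polar coordinates gives
$$
\mathrm E[R^nf(U)]=\int f\,g_n\,d\omega \tag{2.2}
$$
whenever $R^nf(U)$ is nonnegative or integrable. In particular $\int g_0\,d\omega=1$, and we discard the null set of directions on which $g_0$ is infinite.

## 3. Diagrams of the most efficient estimators

Fix $\lambda>0$ and define
$$
r=\begin{cases}g_\lambda/g_{2\lambda}&\text{if }0<g_{2\lambda}<\infty,\\ 0&\text{otherwise,}\end{cases}
\qquad
\mathcal E=\int r\,g_\lambda\,d\omega=\int r^2g_{2\lambda}\,d\omega . \tag{3.1}
$$

**Remark 3.1.** These quantities are finite, as the original statement tacitly requires. The bound $g_\lambda\le g_0+g_{2\lambda}$ shows that $r$ and $rg_\lambda$ are finite. Integrating $2r\rho^\lambda\le1+r^2\rho^{2\lambda}$ against $\rho^2Q(\rho u)\,d\rho$ gives $2rg_\lambda\le g_0+rg_\lambda$. Hence $\mathcal E\le1$.

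**Theorem 3.1.** *If $\mathcal E>0$, the canonical estimator $\hat e_*$ with diagram $r/\mathcal E$ is unbiased, and every unbiased canonical estimator $\hat e$ of order $\lambda$ satisfies*
$$
\mathrm{Var}[\hat e]=\frac1{\mathcal E}-1+\mathrm E\big[(\hat e-\hat e_*)^2\big]. \tag{3.2}
$$
*Thus $\hat e_*$ is the almost surely unique most efficient estimator, and its variance is $1/\mathcal E-1$. If $\mathcal E=0$, no unbiased homogeneous estimator of order $\lambda$ has finite variance.*

***Proof.*** Put $w=R^\lambda r(U)$. By (2.2) and (3.1), $\mathrm E[w]=\mathrm E[w^2]=\mathcal E$. For every square-integrable $\hat e=R^\lambda\psi(U)$,
$$
\mathrm E[\hat e\,w]=\int\psi\,r\,g_{2\lambda}\,d\omega=\int\psi\,g_\lambda\,d\omega=\mathrm E[\hat e]. \tag{3.3}
$$
The cancellation also holds in the exceptional directions. Where $g_{2\lambda}=0$ we have $g_\lambda=0$. Where $g_{2\lambda}=\infty$ we have $\psi=0$ almost everywhere, since $\int\psi^2g_{2\lambda}\,d\omega<\infty$.

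If $\mathcal E>0$, then $\hat e_*=w/\mathcal E$ has mean $1$, and for unbiased $\hat e$ identity (3.3) gives
$$
\mathrm E\big[(\hat e-\hat e_*)^2\big]=\mathrm E[\hat e^2]-\frac2{\mathcal E}+\frac1{\mathcal E},
$$
which is (3.2). If $\hat e$ is not square-integrable, both sides of (3.2) are infinite. If $\mathcal E=0$, then $w=0$ almost surely, and by (3.3) every square-integrable $\hat e$ has mean $0$. $\square$

**Remark 3.2.** To recover the notation of SSF, write
$$
u=(\cos\theta\cos\phi,\ \cos\theta\sin\phi,\ \sin\theta),\qquad d\omega=\cos\theta\,d\theta\,d\phi .
$$
The case $\lambda=2$ is their Theorem 3.1: the most efficient variance estimator has diagram and variance
$$
\frac1{\mathcal E}\frac{g_2}{g_4},\qquad V=\frac1{\mathcal E}-1,\qquad\text{where}\quad \mathcal E=\iint\frac{g_2^2}{g_4}\cos\theta\,d\theta\,d\phi .
$$
The case $\lambda=1$ is their Theorem 3.2: the most efficient volatility estimator has diagram and variance
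$$
\frac1{\mathcal F}\frac{g_1}{g_2},\qquad W=\frac1{\mathcal F}-1,\qquad\text{where}\quad \mathcal F=\iint\frac{g_1^2}{g_2}\cos\theta\,d\theta\,d\phi .
$$
The limits of integration need not be worked out, because directions that $Z$ cannot take contribute nothing.

**Remark 3.3.** Neither the dimension nor the existence of a pdf matters. For any random vector $Z$, set $U=0$ when $Z=0$. Let $\omega$ be the law of $U$, and put $g_0=1$ and $g_n(U)=\mathrm E[R^n\mid U]$ for $n>0$. Then (2.2) holds by the definition of conditional expectation. Remark 3.1 follows by conditioning on $U$, and the proof of the theorem is unchanged. This covers the discrete random walks in Example 2.2 of SSF. They have no OHLC density, because $\bar H\bar L=0$ with positive probability.

## 4. Explicit diagrams for the Wiener process

Let $Z$ now consist of the high, low and close of $\gamma\tau+W(\tau)$ on $0\le\tau\le1$, where $W(\tau)$ is a standard Wiener process. Let $N$ be the standard normal pdf. On the cone
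$$
K=\{(h,l,c):\ l<0<h,\ \ l<c<h\},
$$
put $b=h-l$ and define, for integer $k$,
$$
(z_k,\alpha_k)=\begin{cases}(c+kb,\ \ k^2),&k\text{ even},\\ (h+l-c+kb,\ \ 1-k^2),&k\text{ odd}.\end{cases} \tag{4.1}
$$
The Appendix shows that $Q$ vanishes outside $K$, and that on $K$
$$
Q(h,l,c)=e^{\gamma c-\gamma^2/2}\sum_{|k|\ge2}\alpha_kN''(z_k). \tag{4.2}
$$

**Theorem 4.1.** *For every $n>0$ and every unit vector $u=(h,l,c)\in K$,*
$$
g_n(u)=\sum_{|k|\ge2}\alpha_k\int_0^\infty\rho^{n+2}e^{\gamma c\rho-\gamma^2/2}N''(\rho z_k)\,d\rho<\infty . \tag{4.3}
$$
*For $\gamma=0$, this reduces to*
$$
g_n(u)=\frac{2^{n/2}(n+2)}{\sqrt\pi}\,\Gamma\Big(\frac{n+3}2\Big)\sum_{|k|\ge2}\frac{\alpha_k}{|z_k|^{n+3}} . \tag{4.4}
$$

***Proof.*** Each $z_k$ is linear in $(h,l,c)$, so (4.3) is the termwise integral of (4.2). To justify the interchange, note that $z_k-kb\in(l,h)$. Hence $|z_k|\ge(|k|-1)b>|c|$ for $|k|\ge2$. After the substitution $s=\rho|z_k|$, the integral of the absolute value of the $k$th term is at most
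$$
\frac{k^2}{|z_k|^{n+3}}\int_0^\infty s^{n+2}e^{|\gamma|s}|N''(s)|\,ds=O(|k|^{-n-1}),
$$
which is summable. For $\gamma=0$, formula (4.4) follows from the same substitution and two integrations by parts:
$$
\int_0^\infty s^{n+2}N''(s)\,ds=(n+2)(n+1)\int_0^\infty s^nN(s)\,ds=\frac{2^{n/2}(n+2)}{\sqrt\pi}\,\Gamma\Big(\frac{n+3}2\Big).\qquad\square
$$

Since $g_{2\lambda}$ is finite, $rg_\lambda$ is positive wherever $g_0$ is. Thus $\mathcal E>0$, and Theorems 3.1 and 4.1 give the most efficient estimator explicitly for every order and every drift.

## 5. Conclusions

The optimality of the SSF estimators follows directly from the identity $\mathrm E[\hat e\,w]=\mathrm E[\hat e]$. One expansion of a square then yields the lower bound, its attainment, uniqueness, and the exact loss incurred by any other unbiased homogeneous estimator. The price model enters only through the two radial moments $g_\lambda$ and $g_{2\lambda}$.

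## Appendix A. High, low and close of the Wiener process

We prove (4.2). The driftless law is classical (Lévy, 1948; Feller, 1951), and the argument is the standard probabilistic form of the method of images.

### A.1. Zero drift

Fix $l<0<h$, and let $\zeta$ be the first time at which $W$ leaves $(l,h)$. The map $c\mapsto z_k$ sends $(l,h)$ isometrically onto $(l+kb,h+kb)$. A bounded Borel function $f$ on $(l,h)$ therefore extends to the real line by
$$
F(z_k)=(-1)^kf(c),\qquad F=0\ \text{ on }\ l+b\mathbb Z .
$$
Since $2h-z_k=z_{1-k}$ and $2l-z_k=z_{-1-k}$, the function $F$ is odd about both $h$ and $l$.

On $\{\zeta\le1\}$, the strong Markov property makes $W(1)$ conditionally symmetric about $W(\zeta)\in\{l,h\}$. Hence $\mathrm E[F(W(1));\,\zeta\le1]=0$, and
$$
\mathrm E[f(W(1));\,\zeta>1]=\mathrm E[F(W(1))]=\int_l^hf(c)\,p(h,l,c)\,dc,\qquad p=\sum_{k\in\mathbb Z}(-1)^kN(z_k).
$$

The event $\{\zeta>1\}$ is $\{\bar H<h,\ \bar L>l\}$. The series for $p$ and its derivatives converge locally uniformly on $K$. Taking differences in $h$ and $l$ shows that $Z$ has on $K$ the pdf
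$$
-\frac{\partial^2p}{\partial h\,\partial l}=\sum_k(-1)^{k+1}\frac{\partial z_k}{\partial h}\frac{\partial z_k}{\partial l}N''(z_k)=\sum_k\alpha_kN''(z_k).
$$
The coefficients $\alpha_0$ and $\alpha_{\pm1}$ vanish. Finally, $Z\in K$ almost surely, because each of the Wiener processes $W(\tau)$ and $W(1-\tau)-W(1)$ takes both signs. This proves (4.2) for $\gamma=0$.

### A.2. Arbitrary drift

Write
$$
\gamma\tau+W(\tau)=\big[W(\tau)-\tau W(1)\big]+\tau\bar C,\qquad \bar C=\gamma+W(1).
$$
The bracket does not involve $\gamma$. It is jointly Gaussian with $\bar C$ and uncorrelated with it, hence independent of it. The conditional law of $(\bar H,\bar L)$ given $\bar C$ is therefore the same for all $\gamma$. The drift thus multiplies the joint pdf by $N(c-\gamma)/N(c)=e^{\gamma c-\gamma^2/2}$, which proves (4.2). $\square$

## References

Bollerslev, T., J. Li and Q. Li (2024): "Optimal nonparametric range-based volatility estimation," *Journal of Econometrics*, 238, 105548.

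Feller, W. (1951): "The asymptotic distribution of the range of sums of independent random variables," *Annals of Mathematical Statistics*, 22, 427–432.

Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973): *Characterization Problems in Mathematical Statistics*. New York: Wiley.

Lehmann, E. L., and G. Casella (1998): *Theory of Point Estimation*, 2nd ed. New York: Springer.

Lehmann, E. L., and H. Scheffé (1950): "Completeness, similar regions, and unbiased estimation, Part I," *Sankhyā*, 10, 305–340.

Lévy, P. (1948): *Processus stochastiques et mouvement brownien*. Paris: Gauthier-Villars.

Pitman, E. J. G. (1939): "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, 30, 391–421.

Saichev, A., and D. Sornette (2011): "Time-bridge estimators of integrated variance," arXiv:1108.2611.

Saichev, A., D. Sornette and V. Filimonov (2009): "Most efficient homogeneous volatility estimators," arXiv:0908.1677.

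Saichev, A., D. Sornette, V. Filimonov and F. Corsi (2014): "Bridge homogeneous volatility estimators," *Quantitative Finance*, 14, 87–99; preprint arXiv:0912.1617.

Stein, C. (1950): "Unbiased estimates with minimum variance," *Annals of Mathematical Statistics*, 21, 406–415.
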